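\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,enumerate,fullpage,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\He}{Sym}
\DeclareMathOperator{\col}{col}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathscr{P}}
\newenvironment{proof}{\noindent{\it Proof:~}}{\hfill$\diamondsuit$\medskip}

\begin{document}

\title{Stabilization of identifiable LPV systems with unmeasured piecewise differentiable parameters: about $n$ derivatives without jumps, about $2n$ with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gain-scheduled controllers for Linear Parameter-Varying (LPV) systems measure the parameters in real time. We ask when this measurement can be dispensed with. The parameters have $s$ derivatives with known bounds between jumps, and the jumps obey a known minimum dwell-time. The plant is a known smooth model of order $n$ and is identifiable, in the sense that distinct parameter arcs give distinct impulse responses. We prove that if $s\ge2n$, then every decay rate below one achieved by a causal gain-scheduled output feedback is also achieved by a nonlinear output feedback that does not measure the parameters. Without jumps, $s\ge n+1$ is enough. No slow-variation, minimum-phase, controllability or observability assumption is made. Both thresholds are optimal up to additive constants. For $s\le2n-6$ with jumps, or $s\le n-3$ without them, and for any given derivative bounds and dwell-time, there is an identifiable affine plant with $n+1$ parameters that gain scheduling stabilizes, but whose state no deterministic causal controller can keep bounded without measuring the parameters. The positive result preserves decay rates only: the overshoot and the noise gain are finite but may be large.
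\end{abstract}

\section{Introduction}

Linear Parameter-Varying (LPV) systems are the usual framework for gain-scheduled control \cite{Wu,Apkarian}. Briat and Khammash \cite{BK} studied LPV systems whose parameters drift at a bounded rate and occasionally jump. This class contains both the differentiable and the piecewise constant parameters \cite{Briat15}. They obtained convex clock-dependent stability conditions, which were extended to gain-scheduled state feedback in \cite{Briat17}. Such controllers need the current value of the parameters. When it is not available, the design becomes a robust or adaptive control problem, and much less is known.

For constant parameters, stabilization does not require the measurement \cite{Martensson,FuBarmish}. For arbitrarily fast parameters, Blanchini \cite{Blanchini} reached the same conclusion for continuous-time state feedback under a convexity assumption. Between these extremes, adaptive output feedback usually relies on variations that are slow or of known form \cite{Middleton,Tsakalis}, or on stable zero dynamics \cite{Marino,Miller}. The closest works are those of Rudko \cite{Rudko} and of Simard, Nielsen and Miller \cite{Simard}. They periodically estimate the parameter and apply a stabilizing control based on the estimate, and they allow fast variations, persistent jumps and unstable zero dynamics. Both impose structural restrictions. In \cite{Simard}, the plant has relative degree one and a single scalar parameter.

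The objective of this paper is to determine when an identifiable plant of order $n$ that can be stabilized with the parameter measurement can also be stabilized without it. The answer is governed by the \emph{number} $s$ of bounded derivatives of the parameters, whatever the size of the bounds:
\begin{center}
\begin{tabular}{|l||c|c|}
\hline
& no jumps & any finite dwell-time\\
\hline\hline
possible for every such plant (Theorem \ref{th:pos}) & $s\ge n+1$ & $s\ge 2n$\\
\hline
impossible for some such plant (Theorem \ref{th:neg}) & $s\le n-3$ & $s\le 2n-6$\\
\hline
\end{tabular}
\end{center}
In the first row, the supremal decay rate is also preserved. The second row holds against all deterministic causal controllers, for a plant that depends on the bounds and on the dwell-time. Jumps therefore double the critical smoothness, up to an additive constant. The few values of $s$ between the two rows are not settled here.

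The reason for the doubling is the following. A parameter may first appear in the derivative of order $2n-1$ of the impulse response. Without jumps, the controller can take half of these derivatives on the output and the other half on the input, by means of brief but very large excursions of the state. A jump during such an excursion can trap it in an uncontrollable mode, which can then be used to hide the parameters. With jumps, essentially all the derivatives must thus be taken on the output.

The periodic alternation of probing and control is borrowed from \cite{Miller,Rudko,Simard}. We also use the matrices of Silverman and Meadows \cite{Silverman}, a norm estimator in the sense of \cite{SontagWang}, and a rescaling similar to the zooming of \cite{Brockett}. The negative result is in the spirit of the limits on the capability of feedback obtained in \cite{XieGuo} for a different class of systems. To our knowledge, no smoothness threshold of the above kind has been established before.

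\noindent\textbf{Outline.} Section \ref{sec:prel} contains the definitions and two preliminary lemmas. The main results are proved in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}.

\noindent\textbf{Notations.} The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$, the standard basis vectors by $e_i$, and the upper right Dini derivative by $D^+$. We write $\He[X]=X+X^T$ and $\|d\|_\infty=\sup_{t\ge0}|d(t)|$. The cone of positive definite matrices is $\mathbb{S}^n_{\succ0}$. All signals are measurable and locally bounded.

\section{Preliminaries}\label{sec:prel}

\subsection{LPV systems}

We consider the system
\begin{equation}\label{eq:plant}
\dot x=A(\rho)x+B(\rho)u+d_1,\qquad y=C(\rho)x+d_2,\qquad x(0)=x_0,
\end{equation}
where $x\in\R^n$, $u\in\R^m$ and $y\in\R^p$. The disturbance $d=(d_1,d_2)$ is zero unless stated otherwise. The matrices $A,B,C$ are known $C^\infty$ functions on a neighborhood of the parameter set $\mathcal P\subset\R^N$.

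Fix an integer $s\ge1$ and compact convex sets $\mathcal D_0=\mathcal P,\mathcal D_1,\ldots,\mathcal D_s\subset\R^N$, each containing the origin in its interior. An \emph{arc} is a $C^{s-1}$ function $\rho$, defined on an interval of positive length, such that $\rho^{(s-1)}$ is Lipschitz and $\rho^{(i)}\in\mathcal D_i$ for $0\le i\le s$ (almost everywhere for $i=s$).

For $0<\bar T<\infty$, the class $\PP=\PP^s_{\geqslant\bar T}$ consists of the functions $\rho:[0,\infty)\to\mathcal P$ that are arcs on $[0,t_1),[t_1,t_2),\ldots$ for some empty, finite or infinite sequence of \emph{jump times} with $t_{i+1}-t_i\ge\bar T$. For $\bar T=\infty$, it consists of the arcs on $[0,\infty)$. We set $T_0=\bar T$ if $\bar T<\infty$ and $T_0=1$ otherwise. The case $s=1$ is the minimum dwell-time class of \cite{BK}, except that the first jump may occur at any time. This makes $\PP$ invariant under forward time shifts.

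The class $\PP$ is compact in the following sense: every sequence in $\PP$ has a subsequence that converges almost everywhere, together with its derivatives of order less than $s$, to an element of $\PP$. To see this, make the jump times converge in $[0,\infty]$ and apply the Arzel\`a--Ascoli theorem between their limits. The constraint on $\rho^{(s)}$ passes to the limit because $\mathcal D_s$ is closed and convex.

\subsection{Scheduled and blind controllers}

\begin{definition}
A \emph{scheduled controller} is a deterministic map $(\rho,y)\mapsto u$ with the following two properties for every $t\in(0,\infty]$:
\begin{enumerate}[(a)]
\item the input $u$ on $[0,t)$ depends only on $\rho$ and $y$ on $[0,t)$;
\item for all $\rho\in\PP$ and $x_0\in\R^n$, the closed loop has exactly one solution on $[0,t)$.
\end{enumerate}
It is \emph{blind} if it does not depend on $\rho$. It \emph{achieves the decay rate} $\beta>0$ if there is an $M$ such that $|x(t)|+|u(t)|\le Me^{-\beta t}|x_0|$ for all $\rho\in\PP$, $x_0\in\R^n$ and $t\ge0$.
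\end{definition}

Controllers may thus be nonlinear and time-varying, and may have infinite memory. Let $\Phi_\rho$ be the transition matrix of $\dot x=A(\rho)x$. We will only use the following two consequences of scheduled stabilizability, in which $M_1$ is a constant independent of $\rho\in\PP$.
\begin{itemize}
\item[(S$_\beta$)] There are functions $U_\rho:[0,\infty)\to\R^{m\times n}$ such that $U_\rho$ on $[0,t)$ depends only on $\rho$ on $[0,t)$, and such that the solution of $\dot X_\rho=A(\rho)X_\rho+B(\rho)U_\rho$, $X_\rho(0)=I$, satisfies $|X_\rho(t)|,|U_\rho(t)|\le M_1e^{-\beta t}$.
\item[(D$_\beta$)] If $C(\rho)\Phi_\rho(\cdot,0)x_0$ vanishes on $[0,t)$, then $|\Phi_\rho(t,0)x_0|\le M_1e^{-\beta t}|x_0|$.
\end{itemize}

\begin{lemma}\label{lem:SD}
If a scheduled controller achieves the decay rate $\beta$, then (S$_\beta$) and (D$_\beta$) hold.
\end{lemma}
\begin{proof}
Take $M_1=\sqrt nM$, and let the $i$-th column of $U_\rho$ be the closed-loop input for $x_0=e_i$. Uniqueness of solutions gives the causality required in (S$_\beta$). The bound for $x_0=0$ shows that the controller maps $(\rho,0)$ to $u=0$. A free motion with zero output on $[0,t)$ is therefore the closed-loop solution on $[0,t)$, which gives (D$_\beta$).
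\end{proof}

\subsection{Identifiability}

The impulse response along $\rho$ is $G_\rho(t,\sigma)=C(\rho(t))\Phi_\rho(t,\sigma)B(\rho(\sigma))$.

\begin{definition}
The system \eqref{eq:plant} is \emph{identifiable} if two arcs $\rho,\rho'$ on the same interval coincide whenever $G_\rho(t,\sigma)=G_{\rho'}(t,\sigma)$ for all $\sigma\le t$ in that interval.
\end{definition}

Following \cite{Silverman}, let $C_0=C(\rho)$, $B_0=B(\rho)$ and
\[
C_{i+1}=\dot C_i+C_iA(\rho),\qquad B_{j+1}=\dot B_j-A(\rho)B_j .
\]
These are smooth functions of $\rho$ and of its formal derivatives. We call a pair $(k_1,k_2)$ \emph{regular} if $C_0,\ldots,C_{k_1}$ and $B_0,\ldots,B_{k_2}$ involve only $\rho,\ldots,\rho^{(s-1)}$. This is always the case when $k_1,k_2<s$. For a regular pair, the matrices
\[
\mathcal C_\rho=\col(C_0,\ldots,C_{k_1}),\qquad \mathcal B_\rho=[B_0\ \cdots\ B_{k_2}],\qquad H_\rho=\mathcal C_\rho\mathcal B_\rho
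\]
are uniformly bounded and uniformly Lipschitz along arcs. Moreover, for $i\le k_1$ and $j\le k_2$,
\begin{equation}\label{eq:der}
\partial_t^i[C(\rho(t))\Phi_\rho(t,\sigma)]=C_i(t)\Phi_\rho(t,\sigma),\qquad
\partial_\sigma^j[\Phi_\rho(t,\sigma)B(\rho(\sigma))]=\Phi_\rho(t,\sigma)B_j(\sigma).
\end{equation}
A regular pair is \emph{separating} if two arcs on the same interval coincide whenever $H_\rho=H_{\rho'}$ on that interval.

\begin{lemma}\label{lem:sep}
If the system \eqref{eq:plant} is identifiable, then every regular pair with $k_1+k_2\ge2n-1$ is separating.
\end{lemma}
\begin{proof}
Let $H_\rho=H_{\rho'}$ on an interval, and take any subinterval. Each entry of $G_\rho-G_{\rho'}$ has the form $f(t)^Tg(\sigma)$, where $f\in C^{k_1}$ and $g\in C^{k_2}$ take values in $\R^{2n}$. By \eqref{eq:der},
\begin{equation}\label{eq:orth}
f^{(i)}(t)^Tg^{(j)}(t)=0,\qquad i\le k_1,\ j\le k_2 .
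\end{equation}
Shrink the subinterval so that all the matrices $[f\ \cdots\ f^{(i)}]$, $i\le k_1$, and $[g\ \cdots\ g^{(j)}]$, $j\le k_2$, have constant rank on it. The two families in \eqref{eq:orth} are orthogonal and contain more than $2n$ vectors in total, so one of them is linearly dependent.

Suppose that it is the first one, and let $i$ be minimal such that $f,\ldots,f^{(i)}$ are dependent. Then either $f=0$, or $f$ solves a monic linear differential equation of order $i$ with continuous scalar coefficients. In the latter case, $t\mapsto f(t)^Tg(\sigma)$ solves the same equation, with zero initial data at $t=\sigma$ by \eqref{eq:orth}. In both cases the entry vanishes for all $t,\sigma$ in the subinterval. If the second family is dependent, exchange the roles of $t$ and $\sigma$.

Treating the entries one after the other, we obtain a subinterval on which $G_\rho=G_{\rho'}$, and hence $\rho=\rho'$. The two arcs thus agree on a dense set, and so everywhere.
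\end{proof}

\section{Main results}\label{sec:main}

Section \ref{sec:est} shows how to reconstruct an admissible parameter trajectory from the output. The blind controller is built in Section \ref{sec:pos} and the converse is proved in Section \ref{sec:neg}. Section \ref{sec:conn} compares the result with the two classical parameter classes, and Section \ref{sec:comp} gives convex conditions.

\subsection{Reconstruction of the parameter trajectory}\label{sec:est}

In this subsection, $\ell>0$ and $M_1$ are fixed. The constants in $O(\cdot)$ depend only on them, on the plant, on $(k_1,k_2)$ and on $\PP$.

\begin{lemma}[Probing]\label{lem:probe}
Let $(k_1,k_2)$ be regular, with $k_2=0$ if $\bar T<\infty$, and let $\eps_1>0$. There exist a finite union of intervals $W\subset[0,\ell)$ of measure at most $\eps_1$, a bounded input $\pi$ vanishing outside $W$, a number $\bar d\in(0,\eps_1]$, and a map $y\mapsto\tilde H$ such that the following statements hold for all $\rho\in\PP$.
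\begin{enumerate}[(a)]
\item The function $\tilde H$ is constant on each cell of a fixed finite partition of $[0,\ell)$ into intervals. Its value on a cell depends only on $y$ before that cell.
\item The state response to $\pi$ from $x(0)=0$ has norm at most $\eps_1$ on $[0,\ell]\setminus W$.
\item If $|x(0)|\le2$, $u=\pi$ on $W$, $|u|\le M_1$ outside $W$ and $|d|\le\bar d$, then $\|\tilde H-H_\rho\|_{L^1(0,\ell)}\le\eps_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Divide $[0,\ell)$ into $Q$ equal cells, with $Q$ large, and let $\delta=Q^{-3}$ and $\bar d=\delta^{k_1+1}$. We use two operations, each occupying an interval $[t,t+\delta)$. We first describe their effect when $d=0$ and there is no jump.

A \emph{read} applies $u=0$ and forms the difference quotients of $y$ of orders $0,\ldots,k_1$, with step $\delta/(k_1+1)$. The quotient of order $i$ is an average of $y^{(i)}=C_ix$. The read therefore returns
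\begin{equation}\label{eq:read}
Y=\mathcal C_\rho(t)x(t)+O(\delta|x(t)|).
\end{equation}
A \emph{kick} by $v=\col(v_0,\ldots,v_{k_2})\in\R^{m'}$, where $m'=m(k_2+1)$, applies
\[
u(t+\delta\tau)=\sum_{j=0}^{k_2}\delta^{-j-1}\varphi_j(\tau)v_j,\qquad \tau\in[0,1).
\]
Here the $\varphi_j$ are fixed polynomials such that, for $i,j\le k_2$, the integral $\int_0^1\varphi_j(\tau)\tau^i/i!\,d\tau$ equals $1$ if $i=j$ and $0$ otherwise. By \eqref{eq:der},
\[
\Phi_\rho(t,t+\delta\tau)B(\rho(t+\delta\tau))=\sum_{i=0}^{k_2}B_i(t)\frac{(\delta\tau)^i}{i!}+O(\delta^{k_2+1}).
\]
The variation of constants formula then gives
\begin{equation}\label{eq:kick}
x(t+\delta)=x(t)+\mathcal B_\rho(t)v+O(\delta|x(t)|+\delta|v|).
\end{equation}
In particular, a kick from the zero state leaves a state of norm $O(|v|)$. This last fact remains true if a jump occurs during the kick, since then $k_2=0$ and $\|u\|_{L^1}=O(|v|)$. This is the only place where the restriction on $k_2$ is used.

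At the beginning of each cell, perform a read $Y_0$. Then, for $i=1,\ldots,m'$, perform a kick by $Q^{-2}e_i$ followed by a read $Y_i$. These operations define $\pi$ and the set $W$, whose measure is $O(Q^{-2})$. On the next cell, set
\[
\tilde H=Q^2\,[\,Y_1-Y_0\ \ \cdots\ \ Y_{m'}-Y_{m'-1}\,].
\]
Replace this value by zero if its norm exceeds $1+\sup_{\rho,t}|H_\rho(t)|$, and let $\tilde H=0$ on the first cell. This gives (a). By superposition, the completed kicks contribute $O(Q\cdot Q^{-2})$ to the state, which gives (b).

Under the assumptions of (c), the state is therefore $O(1)$ outside the kicks. For a given input signal, the disturbance changes $y$ by $O(\bar d)$, and hence each read by $O(\delta)$. If a cell starts at $t$ and contains no jump time, then \eqref{eq:read} and \eqref{eq:kick} give
\[
Y_i-Y_{i-1}=Q^{-2}H_\rho(t)e_i+O(\delta).
\]
Hence $\tilde H-H_\rho=O(1/Q)$, except on the first cell, the cells containing a jump time, and their successors. There are $O(1)$ such cells, and the error on them is $O(1)$. The $L^1$ error is thus $O(1/Q)$, and it suffices to take $Q$ large.
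\end{proof}

The functions $U_\rho$ are defined only for $\rho\in\PP$, and they need not depend continuously on $\rho$. The estimate of the parameters must therefore satisfy the derivative bounds and the dwell-time constraint exactly. The next lemma achieves this with an arbitrarily small delay.

\begin{lemma}[Admissible estimate]\label{lem:track}
Let $(k_1,k_2)$ be separating and let $0<\eps<\ell$. There exist $\Delta,\eps_1\in(0,\eps]$ and a map $\tilde H\mapsto\hat\rho$, from functions on $[0,\ell)$ to functions on $[0,\ell-\Delta)$, such that:
\begin{enumerate}[(a)]
\item $\hat\rho(t)$ depends only on $\tilde H$ on $[0,t+\Delta]$;
\item if $\rho\in\PP$ and $\|\tilde H-H_\rho\|_{L^1(0,\ell)}\le\eps_1$, then $\hat\rho$ extends to an element of $\PP$ and $\|\hat\rho-\rho\|_{L^1(0,\ell-\Delta)}\le\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $h>0$ small, and then $\eps_2>0$ small in terms of $h$. Let $\Delta=3h$ and $\lambda=1-2h/T_0$. There is an $\eps_1\in(0,\eps]$ such that, for all $\rho,\rho'\in\PP$ and every interval $I=[ih,(i+1)h)$,
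\begin{equation}\label{eq:inv}
\|H_\rho-H_{\rho'}\|_{L^1(I)}\le2\eps_1\quad\Longrightarrow\quad\|\rho-\rho'\|_{L^1(I)}\le\eps_2 .
\end{equation}
Otherwise, shift invariance and compactness would give two trajectories that differ in $L^1(0,h)$ and have the same $H$ there. This contradicts the separation property on the intervals between their jump times.

\emph{Construction.} On each $I$, let $\tilde\rho$ be the restriction of some $\rho'\in\PP$ with $\|\tilde H-H_{\rho'}\|_{L^1(I)}\le\eps_1$, selected as a function of $\tilde H|_I$. Let $\tilde\rho=0$ on $I$ if there is no such $\rho'$. Take a smooth $\phi\ge0$, supported in $(0,h)$ and with integral one, and set
\[
f(t)=\lambda\int_0^h\phi(\sigma)\tilde\rho(t+\sigma)\,d\sigma .
\]
Call $t$ an \emph{alarm} if $f^{(i)}(t)$ is not in the interior of $\mathcal D_i$ for some $i\le s$. The alarms form a closed set. Let $a_1$ be the first alarm, and let $a_{j+1}$ be the first alarm in $[a_j+h,\infty)$. Let $\psi$ be the increasing right-continuous parametrization, with constant speed $\lambda$, of the set $[0,\infty)\setminus\bigcup_j[a_j,a_j+h)$, with $\psi=\infty$ once this set is exhausted. Define
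\[
\hat\rho(t)=f(\min\{\psi(t),t+h\}).
\]
This value depends only on $\tilde\rho$ on $[0,t+2h]$, which proves (a).

\emph{Verification of (b).} Extend $\tilde H$ by $H_\rho$ after time $\ell$. By (a), this does not change $\hat\rho$ on $[0,\ell-\Delta)$. By \eqref{eq:inv}, we have $\|\tilde\rho-\rho\|_{L^1(I)}\le\eps_2$ on every $I$.

If $(t,t+h)$ contains no jump time of $\rho$, then $f^{(i)}(t)$ is within $2\eps_2\|\phi^{(i)}\|_\infty$ of $\lambda\mathcal D_i$, by convexity. The set $\lambda\mathcal D_i$ is a compact subset of the interior of $\mathcal D_i$, so $t$ is not an alarm when $\eps_2$ is small. In particular, there is no alarm if $\bar T=\infty$. If $\bar T<\infty$, the disjoint intervals $(a_j,a_j+h)$ contain distinct jump times, so that
\[
a_{j+1}-(a_j+h)\ge\bar T-2h=\lambda\bar T.
\]
The discontinuities of $\psi$ are therefore at least $\bar T$ apart. In both cases,
\[
\lambda t\le\psi(t)\le\lambda t+h(1+t/T_0)\le t+h .
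\]
Hence $\hat\rho=f\circ\psi$. Between the discontinuities of $\psi$, we have $\hat\rho^{(i)}=\lambda^if^{(i)}\circ\psi\in\mathcal D_i$, and so $\hat\rho\in\PP$.

Finally, $\psi(t)-t=O(h)$ on $[0,\ell]$. If $\eps_2\|\phi\|_\infty\le h$, then $\hat\rho(t)-\rho(t)=O(h)$ unless $t$ is within $O(h)$ of a jump time. The $L^1$ error is thus $O(h)$.
\end{proof}

\subsection{Stabilization without parameter measurement}\label{sec:pos}

\begin{theorem}[Sufficient smoothness]\label{th:pos}
Assume that one of the following conditions holds:
\begin{enumerate}[(i)]
\item the system \eqref{eq:plant} is identifiable and $s\ge2n$;
\item the system \eqref{eq:plant} is identifiable, $\bar T=\infty$ and $s\ge n+1$;
\item there is a separating pair $(k_1,k_2)$, with $k_2=0$ if $\bar T<\infty$.
\end{enumerate}
Assume further that a scheduled controller achieves the decay rate $\beta>0$ or, more generally, that (S$_\beta$) and (D$_\beta$) hold. Then, for every $\alpha\in(0,\beta)$, there exist a blind controller and a constant $M$ such that
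\begin{equation}\label{eq:iss}
|x(t)|+|u(t)|\le M\left(e^{-\alpha t}|x_0|+\|d\|_\infty\right),\qquad t\ge0,
\end{equation}
for all $\rho\in\PP$, all $x_0\in\R^n$ and all bounded disturbances $d$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:sep}, conditions (i) and (ii) imply (iii) with the pairs $(2n-1,0)$ and $(n,n-1)$, respectively. By Lemma \ref{lem:SD}, we may assume (S$_\beta$) and (D$_\beta$). Fix $\ell\ge1$ such that $\gamma:=2M_1e^{-\beta\ell}$ satisfies $3\gamma\le e^{-\alpha\ell}$.

\emph{Step 1: a uniformly bounded observer.} Define $\mathcal Y_\rho:\R^n\to L^2(0,\ell)$ by $\mathcal Y_\rho x=C(\rho)\Phi_\rho(\cdot,0)x$. There is a constant $c_0$ such that
\[
|\Phi_\rho(\ell,0)x|^2\le\gamma^2|x|^2+c_0^2\|\mathcal Y_\rho x\|_{L^2}^2,\qquad \rho\in\PP,\ x\in\R^n.
\]
Otherwise, compactness would give $\rho\in\PP$ and a unit vector $x$ with $\mathcal Y_\rho x=0$ and $|\Phi_\rho(\ell,0)x|\ge\gamma$, contradicting (D$_\beta$). The map $(\gamma x,c_0\mathcal Y_\rho x)\mapsto\Phi_\rho(\ell,0)x$ is thus a linear contraction on a finite-dimensional subspace of $\R^n\times L^2$. Composing it with the orthogonal projection onto that subspace gives linear maps $E_\rho$ and $F_\rho$ such that
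\begin{equation}\label{eq:obs}
\Phi_\rho(\ell,0)=E_\rho+F_\rho\mathcal Y_\rho,\qquad |E_\rho|\le\gamma,\qquad\|F_\rho\|\le c_0 .
\end{equation}

\emph{Step 2: the controller.} Let $\eps\in(0,1/2)$ be small. Take $\Delta$ and $\eps_1$ from Lemma \ref{lem:track}, and then $W$, $\pi$ and $\bar d$ from Lemma \ref{lem:probe}. Until $\eps$ is fixed at the end of Step 4, all constants are independent of $\eps$.

The controller works on the episodes $[j\ell,(j+1)\ell)$. It stores a state estimate $\hat x_j$ and a scale $r_j\ge0$, with $\hat x_0=0$ and $r_0=0$. Within an episode, time is counted from its beginning.

During episode $j$, the signal $y/r_j$ (or zero, if $r_j=0$) is passed through the maps of the two lemmas, which produces $\hat\rho$. The input is
\begin{equation}\label{eq:u}
u(t)=r_j\pi(t)+V(t)\hat x_j .
\end{equation}
Here $V(t)=U_{\rho'}(t-2\Delta)$ if $t\ge2\Delta$, $t\notin W$, and some $\rho'\in\PP$ agrees with $\hat\rho$ on $[0,t-\Delta)$. Otherwise $V(t)=0$. By (S$_\beta$), the value $V(t)$ does not depend on the choice of $\rho'$, and $V$ is measurable with $|V|\le M_1$. On each cell of Lemma \ref{lem:probe}, the input is determined by the output before that cell. The closed loop therefore has a unique solution.

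At the end of the episode, let $\bar\rho\in\PP$ be an extension of $\hat\rho$, or $\bar\rho=0$ if there is none. Let $y^\circ$ be equal to $y$ outside $W$ and to zero on $W$. The updates are
\begin{align}
\hat x_{j+1}&=X_{\bar\rho}(\ell)\hat x_j+F_{\bar\rho}\big(y^\circ-C(\bar\rho)X_{\bar\rho}\hat x_j\big),\label{eq:xhat}\\
r_{j+1}&=2\gamma r_j+c_1\big(\|y^\circ\|_{L^2}+|\hat x_j|\big),\label{eq:r}
\end{align}
where the constant $c_1$ is chosen next.

\emph{Step 3: estimates valid in every episode.} Let $x_j$ be the state at the beginning of episode $j$, and let $\omega_j$ be the supremum of $|d|$ over this episode. If $c_1$ is large enough, then \eqref{eq:xhat} and \eqref{eq:r} give $|\hat x_j|\le r_j$ for all $j$. By Lemma \ref{lem:probe}(b),
\begin{equation}\label{eq:rough}
x(t)=\Phi_\rho(t,0)x_j+O(|\hat x_j|+\eps r_j+\omega_j),\qquad t\in[0,\ell]\setminus W .
\end{equation}
Since $W$ has measure at most $\eps$, it follows that
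\begin{equation}\label{eq:rough2}
\|y^\circ-\mathcal Y_\rho x_j\|_{L^2}=O(\sqrt\eps\,|x_j|+|\hat x_j|+\eps r_j+\omega_j).
\end{equation}
Combining \eqref{eq:obs}, \eqref{eq:rough} and \eqref{eq:rough2}, we get, for $c_1$ large and $\eps$ small,
\[
|x_{j+1}|\le\tfrac32\gamma|x_j|+\tfrac12\gamma r_j+c_1\big(\|y^\circ\|_{L^2}+|\hat x_j|+\omega_j\big).
\]
Subtracting \eqref{eq:r} gives $|x_{j+1}|-r_{j+1}\le\frac32\gamma(|x_j|-r_j)+c_1\omega_j$. Therefore
\begin{equation}\label{eq:norm}
|x_j|\le r_j+\vartheta_j,\qquad\text{where }\vartheta_0=|x_0|\text{ and }\vartheta_{j+1}=\tfrac32\gamma\vartheta_j+c_1\omega_j .
\end{equation}

\emph{Step 4: episodes with $r_j>\vartheta_j+\omega_j/\bar d$.} In such an episode, the signals divided by $r_j$ satisfy the assumptions of Lemma \ref{lem:probe}(c). By Lemma \ref{lem:track}(b), $\bar\rho$ extends $\hat\rho$ and $\|\bar\rho-\rho\|_{L^1(0,\ell)}=O(\eps)$. Hence $V=U_{\bar\rho}(\cdot-2\Delta)$ outside $W\cup[0,2\Delta)$, and $\Phi_\rho-\Phi_{\bar\rho}=O(\eps)$ by Gr\"onwall's inequality.

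The total variation of $\rho$ on $[0,\ell]$ is $O(1)$. Shifting the kernel $\sigma\mapsto\Phi_\rho(t,\sigma)B(\rho(\sigma))$ by $2\Delta$ therefore changes it by $O(\eps)$ in $L^1$. Let $\tilde x_j=x_j-\hat x_j$. Since $U_{\bar\rho}$ is bounded and $\omega_j\le\eps r_j$, the variation of constants formula gives
\[
x(t)=X_{\bar\rho}(t)\hat x_j+\Phi_{\bar\rho}(t,0)\tilde x_j+O(\eps r_j),\qquad t\in[0,\ell]\setminus W .
\]
Consequently, $y^\circ-C(\bar\rho)X_{\bar\rho}\hat x_j=\mathcal Y_{\bar\rho}\tilde x_j+O(\sqrt\eps\,r_j)$ in $L^2$. By \eqref{eq:obs} and \eqref{eq:xhat}, we obtain $\tilde x_{j+1}=E_{\bar\rho}\tilde x_j+O(\sqrt\eps\,r_j)$. Using also $|X_{\bar\rho}(\ell)|\le\gamma$, we see that $\mathbf v_j=\col(|\tilde x_j|,|\hat x_j|,r_j)$ satisfies the componentwise inequality
\[
\mathbf v_{j+1}\le\Gamma\mathbf v_j,\qquad
\Gamma=\begin{bmatrix}\gamma&0&c_2\sqrt\eps\\ c_2&\gamma&c_2\sqrt\eps\\ c_2&c_2&2\gamma+c_2\sqrt\eps\end{bmatrix},
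\]
for some constant $c_2$. At $\eps=0$, the matrix $\Gamma$ is triangular with spectral radius $2\gamma$. We now fix $\eps>0$ small enough for its spectral radius to be less than $3\gamma$.

\emph{Step 5: conclusion.} In the other episodes, $r_j\le\vartheta_j+\omega_j/\bar d$. By \eqref{eq:r}--\eqref{eq:norm} and $|\hat x_j|\le r_j$, each entry of $\mathbf v_{j+1}$ is then at most $c_3(\vartheta_j+\omega_j)$ for some constant $c_3$. Thus, for every $j$,
\[
\mathbf v_{j+1}\le\Gamma\mathbf v_j+c_3(\vartheta_j+\omega_j)\col(1,1,1).
\]
Since $3\gamma\le e^{-\alpha\ell}<1$, this inequality and \eqref{eq:norm} bound $|\mathbf v_j|$ by a constant multiple of $e^{-\alpha j\ell}|x_0|+\|d\|_\infty$. As $\pi$ is bounded, $|x(t)|+|u(t)|$ is at most a constant multiple of $|\mathbf v_j|+\omega_j$ throughout episode $j$. This proves \eqref{eq:iss}.
\end{proof}

\begin{remark}
Condition (iii) often requires far fewer than $2n$ derivatives. For instance, it holds for the class $s=1$ of \cite{BK} if $\theta\mapsto C(\theta)B(\theta)$ is injective on $\mathcal P$. It also holds for $s=1$ if $C$ is constant and $\theta\mapsto(CB(\theta),CA(\theta)B(\theta))$ is injective.
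\end{remark}

\subsection{Impossibility for less regular parameters}\label{sec:neg}

We now show that the orders $2n$ and $n$ cannot be lowered, beyond additive constants, by any other design.

\begin{theorem}[Necessary smoothness]\label{th:neg}
Let $n\ge4$ and $N=n+1$. Assume that either $\bar T<\infty$ and $s\le2n-6$, or $\bar T=\infty$ and $s\le n-3$. Then, for any sets $\mathcal D_0,\ldots,\mathcal D_s$ as in Section \ref{sec:prel}, there is a single-input system \eqref{eq:plant} of order $n$, affine in $\rho$, such that:
\begin{enumerate}[(a)]
\item it is identifiable;
\item a linear scheduled controller achieves the decay rate $1/4$, even over all measurable trajectories with values in $\mathcal P$;
\item for every blind controller and every $x_0$ outside a fixed hyperplane, there is a trajectory $\rho\in\PP$ along which the state is unbounded.
\end{enumerate}
\end{theorem}
\begin{proof}
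After rescaling the parameters, we may assume that $|\theta|\le1/4$ on $\mathcal P$. Let $q=n-2$. Write the state as $(z,\xi,w)\in\R\times\R^q\times\R$ and the parameter as $\rho=(a,b,g_0,g)\in\R^3\times\R^q$. Let $J_0$ be the $q\times q$ tridiagonal matrix with entries $1$ below the diagonal, $-2$ on it and $-1$ above it. The plant is
\begin{equation}\label{eq:cex}
\begin{aligned}
\dot z&=z+u+aw,\\
\dot\xi&=J(\rho)\xi+e_1u,\qquad J(\rho)=J_0+(ae_q+be_{q-1})e_q^T,\\
\dot w&=-w+g_0u+g^T\xi,\\
y&=\col(z+\xi_1+\kappa bw,\ g_0\xi_1,\ g\xi_1),
\end{aligned}
\end{equation}
where $\kappa\ge1$ is fixed in Step 3 below. The matrix $J(\rho)$ is tridiagonal, with nonzero entries next to the diagonal, and it satisfies $\xi^TJ(\rho)\xi\le-|\xi|^2$. The parameter $a$ excites the unstable mode $z$, and $b$ will hide this excitation. Both act through the mode $w$, which $(g_0,g)$ will recharge from the controller's own actions.

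\medskip\noindent\emph{Proof of (a).} Let $\rho$ and $\rho'$ be continuous and have the same impulse response on an interval. Its values at $t=\sigma$ show that $(g_0,g)=(g_0',g')$. Every subinterval contains a smaller one on which either some component of $(g_0,g)$ never vanishes, or $(g_0,g)$ vanishes identically. In the first case, the corresponding output shows that the two impulse responses from $u$ to $\xi_1$ agree. In the second case, the input does not affect $w$, and the first output gives the same conclusion. Denoting by $\Psi_\rho$ the transition matrix of $J(\rho)$, we thus have on the smaller interval
\[
\int_\sigma^te_1^T\Psi_\rho(t,\tau)\big[(a-a')(\tau)e_q+(b-b')(\tau)e_{q-1}\big]\,e_q^T\Psi_{\rho'}(\tau,\sigma)e_1\,d\tau=0 .
\]
By the Peano--Baker series, $e_i^T\Psi_\rho(t,\tau)e_j=(c_{ij}+o(1))(t-\tau)^{|i-j|}$ as $t,\tau\to\sigma$, with $c_{ij}\ne0$, and likewise for $\rho'$. The coefficient of $(t-\sigma)^{2q-2}$ in the integral is therefore a nonzero multiple of $(b-b')(\sigma)$. Hence $b=b'$ on the smaller interval. The coefficient of $(t-\sigma)^{2q-1}$ then gives $a=a'$. So $\rho=\rho'$ on a dense set, and thus everywhere.

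\medskip\noindent\emph{Proof of (b).} Run copies $\hat\xi,\hat w$ of the second and third equations of \eqref{eq:cex} from zero initial conditions, and let $u=-2(y_1-\hat\xi_1-\kappa b\hat w)$. The error $\mathcal E=|\xi-\hat\xi|+|w-\hat w|$ satisfies $D^+\mathcal E\le-\frac34\mathcal E$, and $u=-2z+O(\mathcal E)$. Up to terms $O(\mathcal E)$, we have
\[
D^+|z|\le-|z|+\tfrac14|w|,\qquad D^+|\xi|\le-|\xi|+2|z|,\qquad D^+|w|\le-|w|+\tfrac12|z|+\tfrac14|\xi| .
\]
The function $\mathcal V=|z|+\frac14|\xi|+\frac12|w|$ therefore satisfies $D^+\mathcal V\le-\frac14\mathcal V+O(\mathcal E)$, which proves (b).

\medskip\noindent\emph{Proof of (c).} Let $s_0=0$ if $\bar T<\infty$, and $s_0=s$ if $\bar T=\infty$. In both cases,
\begin{equation}\label{eq:count}
s_0\le q-1\qquad\text{and}\qquad s\le2q-2-s_0 .
\end{equation}
Choose $\nu>0$ such that $[-\nu,\nu]^N\subset\mathcal D_i$ for all $i\le s$. Call a scalar function \emph{small} if its derivatives of orders $0,\ldots,s$ are bounded by $\nu$ in absolute value. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$.

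\emph{Step 1: copying $\xi_j(\tau)$ into $w$.} Suppose that $(g_0,g)=0$ just before a time $\tau$, and that $a,b$ are prescribed small functions. For an index $j>s_0$, solve
\[
\dot\lambda=-(J(\rho)+I)^T\lambda,\qquad\lambda(\tau)=\eta e_j,
\]
and set $g_0=\chi(t-\tau)\lambda_1$ and $g=\dot\chi(t-\tau)\lambda$ for $t\ge\tau$. Since $J(\rho)$ depends only on $a$ and $b$, this is not circular. We fix $\eta>0$ such that the components of $(g_0,g)$ are always small on $[\tau,\infty)$.

If $\bar T<\infty$, we count $\tau$ as a jump time. If $\bar T=\infty$, then $j>s$, and tridiagonality gives $\lambda_1=O((t-\tau)^{s})$. Moreover, $g$ vanishes near $\tau$. The parameter then remains an arc across $\tau$.

Differentiation shows that $\chi(t-\tau)\lambda^T\xi$ satisfies the same equation as $w$. Their difference therefore decays as $e^{-t}$, and so, \emph{whatever the input is},
\begin{equation}\label{eq:copy}
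w(t)=e^{-(t-\tau)}\big(w(\tau)-\eta\xi_j(\tau)\big),\qquad t\ge\tau+1 .
\end{equation}
Fix $K$ such that $(\eta K-1)e^{-1-T_0}\ge2$.

\emph{Step 2: the unstable mode.} Solving the first $q-1$ column equations recursively, we find $\zeta\in\R^q$ with $\zeta_1=1$ such that $\zeta^T(J_0-I)$ is a multiple of $e_q^T$. Then $\zeta^T(J(\rho)-I)$ is also a multiple of $e_q^T$, and $v=z-\zeta^T\xi$ satisfies
\[
\dot v=v+aw-\zeta^T(J(\rho)-I)\xi .
\]
There is thus a constant $K_1$ such that $|\dot v-v|\le K_1$ whenever $|w|\le1$ and $|\xi_q|\le K$. If these two bounds hold forever after a time at which $|v|>K_1$, then $|v|\to\infty$.

\emph{Step 3: hiding an excitation.} Let $(z^*,\xi^*,w^*,u^*,y^*)$ be any solution of \eqref{eq:cex} with $\rho=0$, $w^*(t)=e^{-t}$, and $|\xi_j^*(t)|\le K$ for all $j>s_0$ and $t\ge0$. We construct another parameter trajectory that gives the same output for the same input and initial state.

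Keep $(g_0,g)=0$, and let $a\ge0$ be a fixed nonzero small $C^\infty$ function with compact support in $(0,1)$. From zero initial conditions, solve
\begin{equation}\label{eq:mask}
\dot{\tilde z}=\tilde z+ae^{-t},\qquad
\dot{\tilde\xi}=J_0\tilde\xi+(ae_q+be_{q-1})(\xi_q^*+\tilde\xi_q),\qquad
b=-\kappa^{-1}e^t(\tilde z+\tilde\xi_1).
\end{equation}
For $t\ge1$, $\tilde z$ is a fixed positive multiple of $e^t$. We can therefore fix $\ell\ge1$ such that
\begin{equation}\label{eq:ell}
\tilde z(\ell)>2K_1+|\zeta|K .
\end{equation}
As long as $|b|\le\nu$, we have $D^+|\tilde\xi|\le-|\tilde\xi|+K$, and hence $|\tilde\xi|\le K$. For large $\kappa$, this bound keeps $|b|<\nu$, so the solution exists on $[0,\ell]$. By uniqueness, it vanishes near $t=0$.

We next bound the derivatives of $b$, with constants independent of $\kappa$ and of the starred solution. For $i\le q-1$, tridiagonality gives $(\xi_q^*)^{(i)}=e_q^TJ_0^i\xi^*$, which involves only the components $\xi_j^*$ with $j\ge q-i$. Thus $\xi_q^*$ is bounded in $C^{q-1-s_0}[0,\ell]$. Differentiating \eqref{eq:mask} repeatedly then bounds $\tilde\xi$ in $C^{q-s_0}[0,\ell]$. Since $e_1^TJ_0^ie_{q-1}=e_1^TJ_0^ie_q=0$ for $i<q-2$, we also have
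\[
\tilde\xi_1^{(i)}=e_1^TJ_0^{i}\tilde\xi,\qquad i\le q-2 .
\]
Hence $\tilde\xi_1$ is bounded in $C^{2q-2-s_0}[0,\ell]$. By \eqref{eq:count}, it follows that $\|b\|_{C^s[0,\ell]}=O(1/\kappa)$.

Extend $b$ beyond $\ell$ by its Taylor polynomial of degree $s$ at $\ell$, multiplied by $\chi(t-\ell)$. We now fix $\kappa$ large enough for $b$ to be always small. By \eqref{eq:mask}, the response of the plant to $u^*$ along $\rho=(a,b,0,0)$ is $(z^*+\tilde z,\xi^*+\tilde\xi,w^*)$ on $[0,\ell]$, and its output is exactly $y^*$.

\emph{Step 4: defeating a blind controller.} The plant is now fixed. Take a blind controller and an initial state with $w(0)\ne0$. We build $\rho$ in rounds. A round starts either at time zero or after $\rho$ has been zero for a time $T_0$. Within a round, we count time from its beginning and divide the state, the input and the output by the current value of $w$, so that $w(0)=1$. This is only a change of units, and it requires nothing of the controller. Call $\tau$ a \emph{trigger} if $|\xi_j(\tau)|\ge K$ for some $j>s_0$.

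Consider first the continuation $\rho=0$, and mark its closed-loop solution with a star. There are three cases.
\begin{enumerate}[1.]
\item There is a trigger $\tau\ge0$. Follow $\rho=0$ until $\tau$, and then apply Step 1 with $a=b=0$. By causality, the state at $\tau$ is unchanged. By \eqref{eq:copy}, we have $|w(\tau+1+T_0)|\ge2$. End the round at that time.
\item There is no trigger, and $|v^*|>K_1$ at some time. By Step 2, the continuation $\rho=0$ gives an unbounded state.
\item There is no trigger, and $|v^*|\le K_1$ at all times. Use instead the continuation $(a,b,0,0)$ of Step 3. The controller is blind and causal, so the response constructed there is the closed-loop solution up to time $\ell$. By \eqref{eq:ell}, we have $|v(\ell)|>K_1$. If this solution has no trigger in $[\ell,\infty)$, it is unbounded by Step 2. If it has a trigger $\tau\ge\ell$, apply Step 1 at $\tau$, leaving $a$ and $b$ unchanged. Then $\rho=0$ after $\tau+1$, and $|w(\tau+1+T_0)|\ge2$. End the round at that time.
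\end{enumerate}
Each round contains at most one jump time, and none if $\bar T=\infty$. A completed round ends at least $T_0$ after its jump time and lasts at least $1+T_0$. All the trajectories considered thus belong to $\PP$, and so does an infinite concatenation of rounds. Either some round produces an unbounded solution, or $|w|$ at least doubles in each of infinitely many rounds. This proves (c).
\end{proof}

\begin{remark}
Identifiability cannot be removed from Theorem \ref{th:pos}(i). If $J(\rho)$ is replaced by $J_0$ in \eqref{eq:cex}, then $\tilde\xi=0$ in Step 3 and the second inequality in \eqref{eq:count} is no longer needed. For $\bar T<\infty$, statements (b) and (c) then hold with $n=4$ and any given $s$.
\end{remark}

\subsection{Connection with piecewise constant and jump-free parameters}\label{sec:conn}

Drift and jumps can each be harmless while their combination is not, even when the drift is much slower and the jumps are much rarer.

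\begin{proposition}\label{prop:comb}
Let $n\ge7$, $n+1\le s\le2n-6$ and $\bar T<\infty$. No blind controller stabilizes the plant of Theorem \ref{th:neg} over $\PP^s_{\geqslant\bar T}$. However, every decay rate $\alpha\in(0,1/4)$ is achieved for this plant by a blind controller over each of the following classes:
\begin{enumerate}[(a)]
\item the piecewise constant trajectories in $\mathcal P$ with any prescribed positive minimum dwell-time;
\item the jump-free trajectories in $\mathcal P$ with any prescribed bounds on their first $s$ derivatives.
\end{enumerate}
\end{proposition}
\begin{proof}
The first claim is Theorem \ref{th:neg}(c). The proofs of Theorem \ref{th:neg}(a) and (b) do not involve the derivative bounds or the dwell-time. The first class is contained in a class with $2n$ bounded derivatives, so Theorem \ref{th:pos}(i) applies. Theorem \ref{th:pos}(ii) applies to the second class.
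\end{proof}

\subsection{Computational considerations}\label{sec:comp}

Properties (S$_\beta$) and (D$_\beta$) can be certified separately with the clock- and parameter-dependent Lyapunov functions of \cite{BK,Briat17}. This gives convex sufficient conditions for output-feedback stabilization with unmeasured parameters.

\begin{proposition}\label{prop:lmi}
Let $\bar T<\infty$ and $\beta>0$, and let condition (i) or (iii) of Theorem \ref{th:pos} hold. Assume that there exist continuously differentiable functions $R,S:[0,\bar T]\times\mathcal P\to\mathbb S^n_{\succ0}$ such that
\begin{gather}
-\iota\,\partial_\tau R-(\partial_\rho R)\mu+\He[AR]+2\beta R-BB^T\preceq0,\label{eq:R}\\
\iota\,\partial_\tau S+(\partial_\rho S)\mu+\He[SA]+2\beta S-C^TC\preceq0,\label{eq:S}\\
R(\bar T,\theta')\preceq R(0,\theta),\qquad S(0,\theta)\preceq S(\bar T,\theta')\label{eq:J}
\end{gather}
for all $\theta,\theta'\in\mathcal P$ and $\mu\in\mathcal D_1$. Here \eqref{eq:R} and \eqref{eq:S} are evaluated at $(\tau,\theta)$, and are required with $\iota=1$ for all $\tau\in[0,\bar T]$ and with $\iota=0$ for $\tau=\bar T$. Then, for every $\alpha\in(0,\beta)$, there is a blind controller satisfying \eqref{eq:iss}.
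\end{proposition}
\begin{proof}
Let $\tau$ be the time since the last discontinuity of $\rho$, saturated at $\bar T$, with $\tau=\bar T$ before the first one. Under the feedback $u=-\frac12B^TR^{-1}x$, the function $e^{2\beta t}x^TR^{-1}x$ is nonincreasing by \eqref{eq:R} and \eqref{eq:J}. This gives (S$_\beta$). Along a free motion with zero output, $e^{2\beta t}x^TSx$ is nonincreasing by \eqref{eq:S} and \eqref{eq:J}. This gives (D$_\beta$), and Theorem \ref{th:pos} applies.
\end{proof}

For polynomial data and box constraints, these conditions can be relaxed to sum of squares programs as in \cite{BK}. They certify that a blind controller exists. The constants $c_0$ and $\eps_1$ in its construction come from compactness arguments, and we make no claim about the size of its gains or of the constant $M$ in \eqref{eq:iss}.

\section{Examples}\label{sec:ex}

Both examples lose controllability inside the parameter set, and both can be treated by hand.

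\subsection{Example 1}

Consider the system
\[
\dot x=(2\rho^2-1)x+\rho u,\qquad y=x,\qquad\mathcal P=[-1,1],
\]
with $s=1$. It is unstable at both ends of $\mathcal P$, with opposite control directions. Since $CB=\rho$, the pair $(0,0)$ is separating. The conditions of Proposition \ref{prop:lmi} hold with $R=S=1/4$ and $\beta=1$. Every decay rate below $1$ is therefore achieved by a blind controller, for any given rate bound and dwell-time. The trajectory $\rho=0$ shows that no controller, scheduled or blind, achieves a rate above $1$.

\subsection{Example 2}

Let now $\mathcal P=[-1,1]^2$ and
\[
A(\rho)=\begin{bmatrix}\rho_1&1\\ \rho_2&2\rho_2^2-1\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.
\]
The frozen system has an unstable zero when $\rho_2^2>1/2$ and is uncontrollable when $\rho_2=0$. We have
\[
C_1B_0=\rho_1,\qquad C_1B_1=-\rho_1^2-\rho_2,\qquad C_2B_0=\dot\rho_1+\rho_1^2+\rho_2 .
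\]
The pair $(1,1)$ is thus separating for $s\ge1$, and the pair $(2,0)$ is separating for $s\ge2$.

A free motion with zero output is zero, so (D$_\beta$) holds. To check (S$_\beta$), let $\zeta=x_1+2\rho_2x_2$ and $u=-K\zeta$. Between jumps,
\[
\dot x_2=-x_2+\rho_2\zeta,\qquad D^+|\zeta|\le-(K-c)|\zeta|+c|x_2|,
\]
where $c$ depends on the rate bound. Given $\eps>0$, the function $\mathcal V=|x_2|+\eps|\zeta|$ satisfies $D^+\mathcal V\le-(1-c\eps)\mathcal V$ when $K$ is large. At a jump, it grows by a factor of at most $1+4\eps$. Taking $\eps$ small gives (S$_\beta$) for any $\beta<1$.

By Theorem \ref{th:pos}(iii), every decay rate below $1$ is achieved by a blind controller if the parameters have one bounded derivative and no jumps, or two bounded derivatives and a positive dwell-time. The trajectory $\rho=0$ again shows that the value $1$ cannot be exceeded.

\section{Conclusion}

For identifiable LPV systems of order $n$, measuring the parameters does not improve the supremal decay rate once they have $2n$ bounded derivatives between jumps, or $n+1$ bounded derivatives and no jumps. In the worst case over plants, these numbers are optimal up to additive constants, even for mere boundedness of the state under arbitrary deterministic causal controllers. The exact constants remain open. Other natural questions are the smallest overshoot and noise gain attainable without the measurement, and the effect of randomized probing on the two thresholds.

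\begin{thebibliography}{99}

\bibitem{Wu}
F.~Wu. \emph{Control of linear parameter varying systems}. PhD thesis, University of California, Berkeley, 1995.

\bibitem{Apkarian}
P.~Apkarian and R.~J. Adams. Advanced gain-scheduling techniques for uncertain systems. \emph{IEEE Transactions on Control Systems Technology}, 6:21--32, 1998.

\bibitem{BK}
C.~Briat and M.~Khammash. Stability analysis of LPV systems with piecewise differentiable parameters. arXiv:1703.02912, 2017.

\bibitem{Briat15}
C.~Briat. Stability analysis and control of LPV systems with piecewise constant parameters. \emph{Systems \& Control Letters}, 82:10--17, 2015.

\bibitem{Briat17}
C.~Briat. Stability analysis and stabilization of LPV systems with jumps and (piecewise) differentiable parameters using continuous and sampled-data controllers. arXiv:1705.00056, 2017.

\bibitem{Martensson}
B.~M{\aa}rtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. \emph{Systems \& Control Letters}, 6(2):87--91, 1985.

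\bibitem{FuBarmish}
M.~Fu and B.~R. Barmish. Adaptive stabilization of linear systems via switching control. \emph{IEEE Transactions on Automatic Control}, 31(12):1097--1103, 1986.

\bibitem{Blanchini}
F.~Blanchini. The gain scheduling and the robust state feedback stabilization problems. \emph{IEEE Transactions on Automatic Control}, 45(11):2061--2070, 2000.

\bibitem{Middleton}
R.~H. Middleton and G.~C. Goodwin. Adaptive control of time-varying linear systems. \emph{IEEE Transactions on Automatic Control}, 33(2):150--155, 1988.

\bibitem{Tsakalis}
K.~S. Tsakalis and P.~A. Ioannou. \emph{Linear Time-Varying Systems: Control and Adaptation}. Prentice Hall, 1993.

\bibitem{Marino}
R.~Marino and P.~Tomei. Adaptive control of linear time-varying systems. \emph{Automatica}, 39(4):651--659, 2003.

\bibitem{Miller}
D.~E. Miller. A new approach to model reference adaptive control. \emph{IEEE Transactions on Automatic Control}, 48(5):743--757, 2003.

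\bibitem{Rudko}
V.~Rudko. \emph{Nonlinear periodic adaptive control for linear time-varying plants}. Thesis, University of Waterloo, 2013.

\bibitem{Simard}
J.~D. Simard, C.~Nielsen, and D.~E. Miller. Periodic adaptive stabilization of rapidly time-varying linear systems. \emph{Mathematics of Control, Signals, and Systems}, 2019. doi:10.1007/s00498-019-0236-6.

\bibitem{Silverman}
L.~M. Silverman and H.~E. Meadows. Controllability and observability in time-variable linear systems. \emph{SIAM Journal on Control}, 5(1):64--73, 1967.

\bibitem{SontagWang}
E.~D. Sontag and Y.~Wang. Output-to-state stability and detectability of nonlinear systems. \emph{Systems \& Control Letters}, 29(5):279--290, 1997.

\bibitem{Brockett}
R.~W. Brockett and D.~Liberzon. Quantized feedback stabilization of linear systems. \emph{IEEE Transactions on Automatic Control}, 45(7):1279--1289, 2000.

\bibitem{XieGuo}
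L.-L. Xie and L.~Guo. How much uncertainty can be dealt with by feedback? \emph{IEEE Transactions on Automatic Control}, 45(12):2203--2217, 2000.

\end{thebibliography}

\end{document}
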